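# A Short Proof of First-Crossing Representation and Attainability under Deterministic Rescue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A protocol that starts rescue medication at the first threshold crossing hides the outcome that would have followed without rescue. For bounded outcomes and finitely many visits, under baseline identification and temporal consistency, Tamano (2026) proved that the mean effects of withholding rescue at first crossing determine the conditional no-rescue means up to that time. The same theorem shows that all effects compatible with the outcome range are attainable, jointly in both arms. We give a simpler proof of the full theorem. It uses one random variable: the protocol outcome, replaced for rescued patients by the prescribed no-rescue mean. (i) A telescoping sum shows that its conditional expectations are the required means. (ii) Declaring it to be the no-rescue outcome attains the prescribed effects. The proof needs no conditional kernels, coupling or auxiliary randomization, and it leaves the joint law of the two protocol trajectories unchanged.

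## 1 Introduction

Under a deterministic rescue rule, no patient who reaches the threshold is ever seen to continue without rescue. The mean outcome with rescue withheld is therefore not identified in general, even when baseline treatment is randomized. This is a failure of the positivity condition used to identify hypothetical estimands (Olarte Parra et al., 2023).

One response is to extrapolate through a model, as Rosenkranz (2016) does for two visits with normal outcomes. Another is to report every value consistent with the data and with stated restrictions (Manski, 1990). Such a set is sharp only if each of its values arises from a joint law of observed and potential variables.

Tamano (2026, Theorem 3.1) supplies this foundation for absorbing rescue rules. The theorem expresses the conditional no-rescue means through effects at first crossing, and shows that the outcome range is the only constraint on those effects. Its proof, the only one we know of, rests on a completion lemma that builds a full-data law from the observed one. The lemma disintegrates the observed law, couples the two arms, randomizes the missing outcomes between the ends of their range, and redraws treatment. It then verifies that the observed law has been recovered. A forward induction matches the crossing histories, and a backward induction identifies the conditional means.

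In this paper, we derive both halves of the theorem from one *imputed outcome*. It equals the protocol outcome if rescue never starts, and the prescribed no-rescue mean at first crossing otherwise. For the representation, every solution of the continuation equations telescopes to this variable, which gives uniqueness and a closed formula together. For attainability, the hypotheses already provide one full-data law, and we overwrite its no-rescue variables. The imputed outcome is a function of the protocol trajectory, so baseline exchangeability is inherited and the observed data are untouched. This second step is the main saving, since it removes the completion lemma.

The ingredients are classical. Attaining bounds by filling in unobserved outcomes goes back at least to Manski (1990), and conditional mean imputation is an established estimation method in trials (Wolbers et al., 2022). Up to sign, first-crossing effects are blips of the kind used in structural nested mean models, and the imputed outcome is a range-preserving variant of the blipped-down outcome (Robins, 1994; Vansteelandt and Joffe, 2014). The telescoping step is the usual proof of optional stopping at a bounded time. The setting and the theorem are Tamano's. Our contribution is the shorter argument, together with the observation that it preserves any given dependence between the two protocol trajectories.

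Section 2 fixes the model, Section 3 states the results, and Section 4 comments on their scope. All proofs are in Appendix A.

## 2 Problem setup

This section recalls the model of Tamano (2026), largely in the same notation.

### 2.1 Observed data and baseline identification

A patient record
$$O=(W,A,L_1,D_1,\ldots,L_K,D_K,Y)$$
has law $P$. It consists of covariates $W$, a treatment $A\in\{0,1\}$, states $L_k$ and rescue indicators $D_k$ at $K<\infty$ visits, and an outcome $Y$ in a known bounded interval $[y_-,y_+]$. Tamano takes all state spaces to be standard Borel. We need this only in Proposition 3.1.

Let bars denote initial segments, so that decision $k$ is based on the history $X_k=(W,A,\bar L_{k-1},\bar D_{k-1},L_k)$. Known measurable functions $z_k$ with values in $\{0,1\}$ define the rescue rule
$$T=\min\{k\le K:z_k(X_k)=0\},\qquad D_k=\mathbf 1(T\le k),\tag{2.1}$$
where $T=K+1$ if the set is empty.

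For each arm $a$, the potential record $O^a=(W,a,L_1^a,D_1^a,\ldots,L_K^a,D_K^a,Y^a)$ obeys the same rule and range, and has crossing time $T^a$. With rescue withheld throughout, the states are $\bar L_K^{a,\mathrm{nr}}$ and the outcome is $Y^{a,\mathrm{nr}}\in[y_-,y_+]$.

**Assumption 2.1 (Baseline identification).** Almost surely, $O=O^A$ and $g_a(W):=P(A=a\mid W)>0$ for both $a$. Given $W$, the treatment $A$ is independent of the whole family $(O^a,\bar L_K^{a,\mathrm{nr}},Y^{a,\mathrm{nr}})_{a=0,1}$.

For measurable $f\ge0$, this gives
$$\mathbb E\left[\frac{\mathbf 1(A=a)}{g_a(W)}f(O)\right]=\mathbb E[f(O^a)],\tag{2.2}$$
as one sees by replacing $O$ with $O^a$ on the left and conditioning on $O^a$. Hence $P$ determines the law of $O^a$. When an arm is fixed, we write $\mathbb E_a$ for expectation and let $X_k$, $T$ and $Y$ refer to $O^a$.

### 2.2 Temporal consistency

The second assumption ties the two strategies together until rescue starts.

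**Assumption 2.2 (Temporal consistency).** In both arms, almost surely, $\bar L_k^{a,\mathrm{nr}}=\bar L_k^a$ whenever $k\le\min(T^a,K)$, and $Y^{a,\mathrm{nr}}=Y^a$ whenever $T^a>K$.

Let $\mathcal P(P)$ be the set of full-data laws that fit this setup, satisfy both assumptions, and give $O$ the law $P$. When the assumptions hold, the data-generating law belongs to $\mathcal P(P)$. The target is $\theta_a=\mathbb E[Y^{a,\mathrm{nr}}]$.

### 2.3 First-crossing effects

In a fixed arm, put
$$q_k(x)=\mathbb E_a[Y\mid X_k=x,T=k],\qquad \tau_k(x)=\mathbb E_a[Y^{a,\mathrm{nr}}-Y\mid X_k=x,T=k].$$
The functions $q_k$ depend only on $P$. The sequence $\tau=(\tau_1,\ldots,\tau_K)$ depends on the full-data law and is called its *bridge*. A candidate bridge is *range compatible* if
$$y_-\le q_k(X_k)+\tau_k(X_k)\le y_+\quad\text{almost surely on }\{T=k\},\qquad k=1,\ldots,K.\tag{2.3}$$
The target value associated with it is
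$$\theta_a(\tau)=\mathbb E_a[Y]+\sum_{k=1}^K\mathbb E_a[\tau_k(X_k)\mathbf 1(T=k)].\tag{2.4}$$

## 3 Structural reduction

This section states the theorem, followed by two complements.

### 3.1 Compatible continuation means

On the *risk set* $\{T\ge k\}$, the continuation mean and its observed counterpart are
$$m_k(x)=\mathbb E_a[Y^{a,\mathrm{nr}}\mid X_k=x,T\ge k],\qquad m_k^R(x)=\mathbb E_a[Y\mid X_k=x,T\ge k].$$
For $k<K$, let $(P_kf)(x)=\mathbb E_a[f(X_{k+1})\mid X_k=x,T>k]$. The *continuation equations* for a sequence $v=(v_1,\ldots,v_K)$ are
$$\begin{aligned}v_k&=P_kv_{k+1}&&\text{on }\{T>k\},\quad k<K,\\ v_K&=\mathbb E_a[Y\mid X_K,T>K]&&\text{on }\{T>K\}.\end{aligned}\tag{3.1}$$
The restrictions of $v_k$ to $\{T=k\}$ are the *crossing values* of $v$. Functions are taken to be integrable on the events where they are used, so that these conditional expectations exist. With bounded crossing values this is no restriction, because (3.1) only averages bounded quantities.

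The *backward extension* $u=\mathrm E\tau$ of a bridge is defined on the risk sets by
$$u_k=\begin{cases}\tau_k&\text{on }\{T=k\},\\ P_ku_{k+1}&\text{on }\{T>k\},\ k<K,\\ 0&\text{on }\{T>K\},\ k=K.\end{cases}\tag{3.2}$$

The only object we add is the *imputed outcome*
$$Z^a_\tau=Y\,\mathbf 1(T>K)+\sum_{k=1}^K\{q_k(X_k)+\tau_k(X_k)\}\,\mathbf 1(T=k),\tag{3.3}$$
which is a measurable function of $O^a$.

**Theorem 3.1 (First-crossing representation and causal attainability).** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(i) In each arm, the bridge $\tau$ of any law in $\mathcal P(P)$ is range compatible, and the continuation means of that law are $m=m^R+\mathrm E\tau$. Up to null subsets of the risk sets, $m^R+\mathrm E\tau$ is the only solution of (3.1) with crossing values $q_k+\tau_k$.*

*(ii) Given range-compatible bridges $\tau^0$ and $\tau^1$, a single law in $\mathcal P(P)$ has, in each arm $a$, bridge $\tau^a$, continuation means $m^R+\mathrm E\tau^a$ and target $\theta_a(\tau^a)$. Its observed distribution is $P$, and within each arm the two strategies share their histories up to and including first crossing.*

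*Moreover,*
$$(m^R+\mathrm E\tau)_k(X_k)=\mathbb E_a[Z^a_\tau\mid X_k]\quad\text{on }\{T\ge k\},\tag{3.4}$$
*and the law in (ii) can be chosen to agree on $(A,O^0,O^1)$ with any given member of $\mathcal P(P)$.*

The proof is given in Appendix A.1. Parts (i) and (ii) are Theorem 3.1 of Tamano (2026), and the final sentence is a by-product of our argument. To prescribe a bridge in one arm only, use the zero bridge in the other.

### 3.2 Sharp sensitivity bounds

Because attainment leaves the protocol trajectories alone, a restriction on their joint law that is compatible with $P$ cannot narrow the bounds.

**Corollary 3.1 (Sharp bounds).** *Let $\mathcal D$ be a set of pairs of range-compatible bridges. Let $\mathcal R$ be a set of laws for $(A,O^0,O^1)$ that contains the marginal of at least one member of $\mathcal P(P)$. Over the laws in $\mathcal P(P)$ with bridges in $\mathcal D$ and marginal in $\mathcal R$, the pair $(\theta_0,\theta_1)$ ranges exactly over*
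$$\{(\theta_0(\tau^0),\theta_1(\tau^1)):(\tau^0,\tau^1)\in\mathcal D\}.$$

The proof is given in Appendix A.2. With $\mathcal R$ unrestricted, this recovers the identified set in Tamano (2026, Proposition 3.1). An example of a restriction is $T^1\ge T^0$, which says that active treatment never brings rescue forward. Rosenkranz (2016) discusses such a condition for a single rescue decision. The conditionally independent coupling in the original proof need not satisfy it.

### 3.3 Existence of a full-data law

The completion lemma of Tamano (2026) also shows that the assumptions are compatible with every observed law that has positive propensities. Theorem 3.1 does not need this fact, because its hypotheses supply a member of $\mathcal P(P)$. We include it so that part (ii) is also available when only $P$ is given.

**Proposition 3.1 (Nonemptiness).** *Suppose that the state spaces are standard Borel, that $P$ obeys (2.1) and the outcome range, and that $g_0(W),g_1(W)>0$ almost surely. Then $\mathcal P(P)$ is nonempty.*

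The proof is given in Appendix A.3.

## 4 Discussion

A bridge prescribes only a conditional mean of the missing outcome, and the simplest variable with a prescribed conditional mean is that mean itself. Range compatibility says exactly that this variable is an admissible outcome. This explains why the range is the only constraint on the bridge.

The attaining law is a witness for sharpness and is not meant to describe patients realistically. It uses the fact that $\mathcal P(P)$ constrains the no-rescue course after crossing only through the outcome range. If the no-rescue outcome must be binary, one further randomization suffices (Remark A.1). Other restrictions on the no-rescue variables, such as monotone individual effects, are not covered by Theorem 3.1 or Corollary 3.1. We do not revisit the computational and inferential results of Tamano (2026).

## Appendix A. Omitted proofs

Identities between random variables hold almost surely. We abbreviate $v_k(X_k)$ to $v_k$, and likewise for other functions of the history.

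### A.1 Proof of Theorem 3.1

The history $X_k$ is part of $X_{k+1}$, and by (2.1) it determines which of $T<k$, $T=k$ and $T>k$ occurs. Each conditional mean at visit $k$ in Sections 2.3 and 3.1 is therefore $\mathbb E_a[\,\cdot\mid X_k]$ restricted to the stated event. In particular, a law has bridge $\tau$ in arm $a$ if and only if
$$\mathbb E_a[Y^{a,\mathrm{nr}}\mid X_k]=q_k+\tau_k\quad\text{on }\{T=k\},\qquad k=1,\ldots,K.\tag{A.1}$$

*Part (i).* By the tower property, $m^R$ solves (3.1) with crossing values $q_k$. Adding (3.2) shows that, for any $\tau$, the sequence $m^R+\mathrm E\tau$ solves (3.1) with crossing values $q_k+\tau_k$.

Let $v$ be any solution with these crossing values, and put $v_{K+1}=Y$. Then $v_T=Z^a_\tau$, so
$$\mathbf 1(T\ge k)\,(Z^a_\tau-v_k)=\sum_{j=k}^K\mathbf 1(T>j)\,(v_{j+1}-v_j).$$
By (3.1), the $j$th summand has mean zero given $X_j$, and hence given $X_k$. Thus $v_k=\mathbb E_a[Z^a_\tau\mid X_k]$ on $\{T\ge k\}$. This proves uniqueness and (3.4).

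Now let $\tau$ be the bridge of a law in $\mathcal P(P)$. The left side of (A.1) lies in $[y_-,y_+]$, which gives (2.3). By the tower property and the equality $Y^{a,\mathrm{nr}}=Y$ on $\{T>K\}$, the sequence $m$ solves (3.1). Its crossing values are $q_k+\tau_k$ by (A.1), so uniqueness gives $m=m^R+\mathrm E\tau$. Taking expectations in (3.4) at $k=1$, and using $\mathbb E_a[q_k\mathbf 1(T=k)]=\mathbb E_a[Y\mathbf 1(T=k)]$, we also obtain
$$\theta_a=\mathbb E_a[Z^a_\tau]=\theta_a(\tau).\tag{A.2}$$

*Part (ii).* Take any law in $\mathcal P(P)$, for instance the data-generating one. Keep $(A,O^0,O^1)$ and redefine
$$\bar L_K^{a,\mathrm{nr}}:=\bar L_K^a,\qquad Y^{a,\mathrm{nr}}:=Z^a_{\tau^a},\qquad a=0,1.\tag{A.3}$$
The observed record $O=O^A$ is unchanged. The new variables are functions of $(O^0,O^1)$, which is independent of $A$ given $W$, so Assumption 2.1 still holds. Assumption 2.2 holds by (A.3) and (3.3), and the outcome range holds by (2.3). Hence the new law lies in $\mathcal P(P)$.

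On $\{T=k\}$ the new outcome is $q_k+\tau^a_k$, a function of $X_k$, so (A.1) holds and the bridge is $\tau^a$. Part (i) and (A.2) give the continuation means and the target. Finally, the two strategies have the same states, and neither uses rescue before visit $T$. Their histories and trigger values therefore agree up to and including first crossing. ∎

**Remark A.1 (Binary outcomes).** If a two-point outcome is wanted after crossing, the randomization of Tamano (2026) can be applied to (A.3). Take $U$ uniform on $[y_-,y_+]$ and independent of $(A,O^0,O^1)$. On $\{T^a\le K\}$, replace $Z^a_{\tau^a}$ by $y_+$ if $U\le Z^a_{\tau^a}$ and by $y_-$ otherwise. The conditional mean given $O^a$ is still $Z^a_{\tau^a}$, so (A.1) persists. The law stays in $\mathcal P(P)$ because $(O^0,O^1,U)$ is independent of $A$ given $W$.

### A.2 Proof of Corollary 3.1

By (A.2), every admissible law has its targets in the displayed set. Conversely, take a member of $\mathcal P(P)$ with marginal in $\mathcal R$, and apply (A.3) with any pair in $\mathcal D$. The marginal is unchanged, the bridges are the chosen pair, and the targets are $\theta_0(\tau^0)$ and $\theta_1(\tau^1)$. ∎

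### A.3 Proof of Proposition 3.1

We use the transfer theorem (Kallenberg, 2002, Theorem 6.10). Let $\xi$ be a random element of a measurable space, and $\eta$ a random element of a standard Borel space. Then there is a measurable $F$ such that $(\xi,F(\xi,U))$ has the law of $(\xi,\eta)$ whenever $U$ is uniform on $[0,1]$ and independent of $\xi$.

Apply this under $P$, with $\xi=(W,A)$ and $\eta$ the remaining coordinates of the record. Put $O^a=(W,a,F(W,a,U))$ and $O=O^A$. Then $O$ has law $P$, and $(O^0,O^1)$ is independent of $A$ given $W$. These facts and positivity are all that (2.2) uses. Taking $f$ there to be the indicator that (2.1) or the outcome range fails shows that each $O^a$ obeys both. Setting $\bar L_K^{a,\mathrm{nr}}=\bar L_K^a$ and $Y^{a,\mathrm{nr}}=Y^a$ gives a member of $\mathcal P(P)$. ∎
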